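\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{problem}{P\ignorespaces}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Comp}{\mathsf{Comp}}
\newcommand{\Part}{\mathsf{Part}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\cN}{\mathcal{N}}

\title{Counting High-Multiplicity Bin Packings Is \#P-Complete\\ with Three Item Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

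\begin{document}
\maketitle

\begin{abstract}
Declarative counting languages describe a large multiset, or bag, by a few multiplicities, and a lifted solver would ideally run in time polynomial in their bit length. The Cofola compiler of Wang et al.\ keeps its logical sentence fixed when multiplicities grow over fixed entities and a fixed number of parts, but its weights grow with the multiplicities themselves. We study how far this can be improved for one short program, which divides a bag into $k$ parts under a common weighted size bound and thus counts high-multiplicity bin packings. Weights, multiplicities, and the capacity are given in binary, and $k$ in unary. With three item types, we prove that counting is \#P-complete and \#W[1]-hard in $k$ under Turing reductions, for labelled and for unlabelled bins, even if every bin must be exactly full. Such an instance consists of $k$ and only seven integers, and the existence of a packing is known to be decidable in polynomial time. Three types are necessary. With two, we count labelled packings in polynomial time and show that counting unlabelled packings is fixed-parameter tractable in $k$. The lower bound stores an arbitrary list of residues along one edge of a triangle and reads it back using the other two edges.
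\end{abstract}

\section{Introduction}

Many counting problems ask how a stock of identical copies can be shared out under a common rule. The following two differ in the number of kinds of object involved.

\begin{problem}\label{prob:boxes}
Three numbered boxes can each carry $7$\,kg. In how many ways can they be loaded with three identical $3$\,kg bars and four identical $2$\,kg bars?
\end{problem}
\begin{problem}\label{prob:coins}
A purse holds six coins of value $1$, four of value $2$, and two of value $5$. In how many ways can three heirs divide it into shares of equal value?
\end{problem}

\noindent A case analysis on the heaviest objects gives $18$ for P\ref{prob:boxes} and $12$ for P\ref{prob:coins}. The latter drops to $3$ if the shares are unordered. We show that, as the numbers grow, the first kind of problem remains tractable and the second becomes as hard as any problem in \#P.

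Both problems are directly expressible in Cofola, the counting language of Wang, Pu, Zhou, Wang, and Ku\v{z}elka~\cite{cofola}. With three entities, the program reads
\begin{verbatim}
  A = bag(a: m1)
  B = bag(b: m2)
  C = bag(c: m3)
  G = compose(A ++ B ++ C, k)
  w1|part & A| + w2|part & B| + w3|part & C| <= s for part in G
\end{verbatim}
Its solutions are the packings of $m_r$ items of weight $w_r$, for $r=1,2,3$, into $k$ labelled bins of capacity $s$. Writing \texttt{partition} for \texttt{compose} removes the labels.

Wang et al.\ compile such programs to weighted first-order model counting. They show that the sentence and its symbols stay fixed when only multiplicities grow, provided that the entities and the number of parts are fixed~\cite[Proposition~3(ii)]{cofola}. Two costs remain. A multiplicity $m$ becomes a weight $x+\dots+x^m$, whose length is exponential in the bit length of $m$, and every part receives its own symbols. Each cost has an evident remedy. Geometric sums can be kept as short rational functions, and identical parts can share one factor raised to the $k$th power, as identical entities do in the bag factorization of~\cite{cofola}. For the program above, either remedy works by itself (Proposition~\ref{prop:regimes}). The question is whether they can be combined into an algorithm polynomial in both $k$ and the bit length.

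There are reasons to expect so. For every fixed number of item types, Goemans and Rothvoss decide in polynomial time whether a packing exists~\cite{gr}. The classical hardness result for counting, that for two-row contingency tables~\cite{dkm}, needs many different capacities or many item types. Our program has neither, so it offers no list of numbers in which to place a hard instance. We prove that it is nevertheless hard, and identify the number of item types at which hardness begins.

Our contributions are the following, with all numbers except $k$ in binary.
\begin{itemize}
\item \textbf{Hardness for three item types.} Counting packings into identical bins, labelled or unlabelled, is \#P-complete and \#W[1]-hard in $k$ under Turing reductions, even when all bins must be full (Theorem~\ref{thm:hard}). Unless $\mathrm{FP}=\#\mathrm{P}$, no choice of encoding, factorization, or backend solves the program above in polynomial time.
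\item \textbf{Algorithms for two item types.} Labelled packings can be counted in polynomial time, and unlabelled packings in time $f(k)$ times a polynomial (Theorem~\ref{thm:two}).
\item \textbf{Sharpness in the other resources.} For any fixed number of types, labelled counting takes polynomial time if $k$ is fixed, if the multiplicities are unary, or if the weights are unary (Proposition~\ref{prop:regimes}). These cases follow from standard tools.
\end{itemize}

Section~\ref{sec:prelim} defines the problems and their generating functions. Section~\ref{sec:hard} proves the lower bound, and Section~\ref{sec:easy} gives the algorithms. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} records what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Packing Problems}

We write $\N=\{0,1,\dots\}$, and $[\bx^{\bu}]F$ for the coefficient of $\bx^{\bu}=x_1^{u_1}\cdots x_d^{u_d}$ in $F$.

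\begin{definition}[Packing counts]
Fix $d\ge1$. An instance consists of weights $\bw\in\Z_{>0}^d$, multiplicities $\bmm\in\N^d$, and a capacity $s\in\N$, all in binary, and $k\ge1$ in unary. Its length is denoted by $L$. Let
\[
\Delta(\bw,s)=\{\bu\in\N^d:\bw\cdot\bu\le s\}.
\]
The problem $\Comp_d$ asks for the number of $k$-tuples of elements of $\Delta(\bw,s)$ with sum $\bmm$. The problem $\Part_d$ asks for the number of $k$-element multisets with this property. An instance is \emph{tight} if $\bw\cdot\bmm=ks$.
\end{definition}

In a tight instance, every bin of a packing has weight exactly $s$. Both problems lie in \#P, since a packing can be guessed as a list of $k$ vectors, sorted in the unlabelled case.

\subsection{Generating Functions}

For a finite set $T\subseteq\Z^d$, let $\sigma_T=\sum_{\bu\in T}\bx^{\bu}$. To treat both problems at once, put $J=\{1\}$ in the labelled case and $J=\Z_{>0}$ in the unlabelled case. For a rational function $F$, write $F(\bx^j)=F(x_1^j,\dots,x_d^j)$ and define $H_k[F]$ by
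\begin{equation}\label{eq:defH}
\sum_{k\ge0}H_k[F]\,t^k=\exp\Bigl(\sum_{j\in J}F(\bx^j)\,\frac{t^j}{j}\Bigr).
\end{equation}
In the labelled case, $H_k[\sigma_T]=\sigma_T^k/k!$ counts $k$-tuples from $T$ by their sum, up to the factor $k!$. In the unlabelled case, the right side of~\eqref{eq:defH} for $F=\sigma_T$ is $\prod_{\bu\in T}(1-t\bx^{\bu})^{-1}$, so $H_k[\sigma_T]$ counts $k$-element multisets by their sum.

Expanding~\eqref{eq:defH} gives the usual cycle-index formula~\cite{stanley}
\begin{equation}\label{eq:cycle}
H_k[F]=\sum_{\lambda}\frac1{z_\lambda}\prod_{i=1}^{\ell(\lambda)}F(\bx^{\lambda_i}).
\end{equation}
Here $\lambda$ ranges over the integer partitions of $k$ with parts in $J$, $\ell(\lambda)$ is the number of parts, and $z_\lambda=\prod_j j^{c_j}c_j!$ if $\lambda$ has $c_j$ parts equal to $j$. It is also immediate from~\eqref{eq:defH} that
\begin{equation}\label{eq:rules}
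H_1[F]=F,\qquad H_k[\bx^{\bu}F]=\bx^{k\bu}H_k[F],\qquad H_k[F+F']=\sum_{b=0}^kH_b[F]\,H_{k-b}[F'].
\end{equation}

\section{Hardness for Three Item Types}\label{sec:hard}

With three item types, the contents of a full bin are the lattice points of a triangle. Summing over its columns expresses the generating function of a triangle as three terms, one for each edge. We choose one edge so that its column heights, taken modulo an integer $M$, encode a given list of numbers. A linear combination of counts then retains the terms in which $k-2$ bins contribute this edge and the last two bins contribute the other edges. Those two edges span a parallelogram, and adding translates of it performs the reduction modulo $M$.

\subsection{The Source Problem}

Call $(n;\rho_1,\dots,\rho_K;\tau)$, with $n\ge1$ in unary and $\rho_l,\tau\in\N$ in binary, a \emph{distinct-sum instance} if $\rho_{l_1}+\dots+\rho_{l_n}=\tau$ implies that $l_1,\dots,l_n$ are pairwise distinct. Let $Z$ be the number of $n$-element index sets with sum $\tau$. The following is a standard digit encoding.

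\begin{lemma}[Distinct sums]\label{lem:source}
Computing $Z$ for distinct-sum instances is \#P-hard, and \#W[1]-hard with parameter $n$.
\end{lemma}
\begin{proof}
Counting $\kappa$-cliques is \#P-hard~\cite{valiant} and \#W[1]-hard in $\kappa$~\cite{fg}. Given a graph on $\{1,\dots,V\}$ and $\kappa\ge2$, we form $n=\kappa+\binom\kappa2$ lists of numbers in base $2V+n+1$. The lowest $n$ digit positions correspond to the lists. In these positions, each number has digit $1$ for its own list and $0$ for the others. There is one further position for every ordered pair $(a,b)$ of distinct elements of $\{1,\dots,\kappa\}$.

List $a$ contains, for each vertex $v$, the number with digit $v$ in all positions $(a,b)$. List $\{a<b\}$ contains, for each ordered pair $(u,v)$ of adjacent vertices, the number with digits $V-u$ at $(a,b)$ and $V-v$ at $(b,a)$. Unspecified digits are zero. The target has digit $1$ in the lowest $n$ positions and $V$ elsewhere.

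A sum of $n$ numbers has no carry in the lowest $n$ positions, so reaching the target requires exactly one number from each list. There is then no carry at all, and the remaining digits say that the chosen edges join the chosen vertices. Hence $Z$ is $\kappa!$ times the number of $\kappa$-cliques.
\end{proof}

\subsection{Storing a List along a Line}

The next lemma says that the rounded values of a single linear function can be uniformly distributed modulo $M$ except for any prescribed excess. Write $U(y)=1+y+\dots+y^{M-1}$.

\begin{lemma}[Prescribed residues]\label{lem:line}
Given $M\ge2$ and $r_1,\dots,r_K\in\{0,\dots,M-1\}$ in binary, with $K\ge1$, one can compute in polynomial time positive integers $P,Q,R,I$ with $\gcd(P,M)=1$ and $QM\le R\le P$ such that $a(i)=\lfloor(Pi+R)/Q\rfloor$ satisfies
\begin{equation}\label{eq:line}
\sum_{i=0}^{I-1}y^{a(i)}\equiv\frac{I-K}{M}\,U(y)+\sum_{l=1}^Ky^{r_l}\pmod{y^M-1}.
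\end{equation}
\end{lemma}
\begin{proof}
\emph{The slope.} Put $(q_0,p_0)=(1,0)$, $(q_1,p_1)=(1,1)$, and
\[
(q_{l+1},p_{l+1})=(20M+2)(q_l,p_l)-(q_{l-1},p_{l-1}).
\]
By induction, for $l\ge1$,
\[
q_l\equiv1\pmod M,\qquad q_{l+1}\ge20Mq_l,\qquad p_{l+1}q_l-p_lq_{l+1}=1.
\]
In particular $\gcd(p_l,q_l)=1$, and for $1\le l\le K$,
\[
0\le\frac{p_K}{q_K}-\frac{p_l}{q_l}=\sum_{j=l}^{K-1}\frac1{q_jq_{j+1}}\le\frac2{20Mq_l^2}.
\]

\emph{The intercept.} Put $\varphi_0=0$, and let $\varphi_l$ be the least number that is at least $\varphi_{l-1}$ and satisfies
\begin{equation}\label{eq:phase}
q_l\varphi_l\equiv\frac{r_l+1/2}{M}\pmod1.
\end{equation}
Then $\varphi_l-\varphi_{l-1}<1/q_l$. Thus $\varphi_K<2$ and $0\le\varphi_K-\varphi_l\le2/(20Mq_l)$ for $1\le l\le K$.

\emph{Rounding.} Let $Q=20Mq_K^2$ and $R=\lceil QM(\varphi_K+1)\rceil$. Choose $P\equiv1\pmod M$ within distance $M$ of $QM(p_K/q_K+3)$. The numbers $\theta=P/(QM)$ and $\varphi=R/(QM)$ satisfy
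\[
1\le\varphi\le3+\frac1Q\le4-\frac1Q\le\theta,
\]
which gives $QM\le R\le P$. For $1\le l\le K$ they also satisfy
\begin{equation}\label{eq:errors}
\Bigl|\theta-3-\frac{p_l}{q_l}\Bigr|\le\frac3{20Mq_l^2},\qquad|\varphi-1-\varphi_l|\le\frac3{20Mq_l}.
\end{equation}
Set $I=q_1+\dots+q_K$. All these integers have $O(K\log M)$ bits.

\emph{The residues.} Split $0,\dots,I-1$ into consecutive blocks of lengths $q_1,\dots,q_K$, in this order. Every $i$ in block $l$ is less than $2q_l$, so~\eqref{eq:errors} gives
\[
\theta i+\varphi\equiv\frac{p_li}{q_l}+\varphi_l+\epsilon_i\pmod1,\qquad|\epsilon_i|\le\frac9{20Mq_l}<\frac1{2Mq_l}.
\]
Let $u\in\{0,\dots,q_l-1\}$ be the residue of $p_li+\lfloor q_l\varphi_l\rfloor$ modulo $q_l$. As $i$ runs through the block, $u$ takes each value once. By~\eqref{eq:phase},
\[
a(i)=\lfloor M(\theta i+\varphi)\rfloor\equiv\Bigl\lfloor\frac{Mu+r_l+\frac12+Mq_l\epsilon_i}{q_l}\Bigr\rfloor=\Bigl\lfloor\frac{Mu+r_l}{q_l}\Bigr\rfloor\pmod M,
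\]
where the last equality uses $0<\frac12+Mq_l\epsilon_i<1$.

The numbers $Mu+r_l$ are exactly the integers in $[0,Mq_l)$ congruent to $r_l$ modulo $M$. A residue $v\in\{0,\dots,M-1\}$ therefore occurs in the block once for each such integer in $[vq_l,(v+1)q_l)$. This interval has length $q_l\equiv1$ and starts at $vq_l\equiv v\pmod M$. It contains $(q_l-1)/M$ such integers, and one more precisely when $v=r_l$. Summing over the blocks proves~\eqref{eq:line}.
\end{proof}

\begin{example}
To illustrate the last step, take $M=3$, block length $7$, and $r_l=1$. Dividing $1,4,7,10,13,16,19$ by $7$ and rounding down gives $0,0,1,1,1,2,2$. Every residue occurs twice, and the prescribed one occurs once more.
\end{example}

\subsection{From Triangles to Packings}

For the rest of this section, fix a distinct-sum instance and set
\[
k=n+2,\qquad D=k^2,\qquad M=D\bigl(1+\max\{\tau,\,n\max_l\rho_l\}\bigr),\qquad r_l=D\rho_l.
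\]
Note that $M\ge D>2k$. Take $P,Q,R,I$ and $a(i)$ from Lemma~\ref{lem:line}, and again write $\theta=P/(QM)$ and $\varphi=R/(QM)$, so that $1\le\varphi\le\theta$. Let
\[
N=\lceil(\theta+1)(I-1)+\varphi\rceil\ge I.
\]
For $\beta,\gamma\in\{0,\dots,k\}$, define
\[
T_{\beta,\gamma}=\bigl\{(i,j)\in\Z^2:\ j\ge\gamma+1,\quad j\le M(N-i)+k+\beta,\quad Qj\le Pi+R\bigr\},
\]
and let $\sigma_{\beta,\gamma}(x,y)$ be its generating polynomial. The parameters $\beta$ and $\gamma$ move two of the edges slightly. We represent the three edges by
\[
A=\sum_{i=0}^{I-1}x^iy^{a(i)},\qquad B=\sum_{i=I}^Nx^iy^{M(N-i)},\qquad C=\sum_{i=0}^Nx^i.
\]

\begin{lemma}[Edge decomposition]\label{lem:edges}
We have $a(i)\le M(N-I+1)$ for $0\le i<I$, and
\[
\sigma_{\beta,\gamma}=F_A+y^\beta F_B+y^\gamma F_C,\qquad\text{where}\quad F_A=\frac{-yA}{1-y},\quad F_B=\frac{-y^{k+1}B}{1-y},\quad F_C=\frac{yC}{1-y}.
\]
\end{lemma}
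\begin{proof}
Columns $i\le-1$ are empty because $Pi+R\le0$. Columns $i\ge N+1$ are empty because $M(N-i)+k+\beta\le2k-M<0$. To compare the two upper bounds on $j$, consider the increasing function
\[
\frac{Pi+R}{Q}-M(N-i)=M\bigl((\theta+1)i+\varphi-N\bigr).
\]
By the choice of $N$, it is at most $0$ at $i=I-1$, which gives the bound on $a(i)$. At $i=I$ it exceeds $M\theta>2k\ge k+\beta$. Thus the upper bound on $j$ in column $i$ is $j_i=a(i)$ for $0\le i<I$ and $j_i=M(N-i)+k+\beta$ for $I\le i\le N$. In both cases $j_i\ge\gamma$, since $a(i)\ge M$. The column therefore contributes $x^i(y^{\gamma+1}-y^{j_i+1})/(1-y)$, and summing over $i$ gives the identity.
\end{proof}

\begin{lemma}[Triangles are full bins]\label{lem:oracle}
Any coefficient of $H_k[\sigma_{\beta,\gamma}]$ can be computed in polynomial time from at most one tight instance with $k$ bins. This is an instance of $\Comp_3$ in the labelled case and of $\Part_3$ in the unlabelled case.
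\end{lemma}
\begin{proof}
Consider the injective affine map that records the three slacks,
\[
\psi(i,j)=\bigl(j-\gamma-1,\ \ M(N-i)+k+\beta-j,\ \ Pi+R-Qj\bigr),
\]
and put $\bw=(MQ+P,\,P,\,M)$. The terms in $i$ and $j$ cancel in $\bw\cdot\psi(i,j)$, so this is a constant integer $s$. It is nonnegative because $(0,\gamma+1)\in T_{\beta,\gamma}$.

Conversely, every $\bu\in\N^3$ with $\bw\cdot\bu=s$ equals $\psi(i,j)$ for a unique real pair $(i,j)$. Its three coordinates show in turn that $j$, $Mi$, and $Pi$ are integers. As $\gcd(P,M)=1$, so is $i$. Hence $\psi$ is a bijection from $T_{\beta,\gamma}$ to the contents of a full bin.

Now $k$ points sum to $(X,Y)\in\Z^2$ if and only if their images sum to the integer vector $\bmm=k\,\psi(X/k,Y/k)$. If $\bmm$ has a negative entry, the coefficient of $x^Xy^Y$ is zero. Otherwise $(\bw,\bmm,s,k)$ is a tight instance. Its answer is the required coefficient, multiplied by $k!$ in the labelled case.
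\end{proof}

\subsection{Reading the List}

Let $\Phi(y)=\prod_{j=1}^{k-1}(1-y^j)$. For a partition $\lambda$ of $n$, put
\[
g_\lambda(y)=\frac{\Phi(y)^2}{\prod_i(1-y^{\lambda_i})}.
\]
At most $\lfloor n/e\rfloor$ parts of $\lambda$ are divisible by any given $e$, while a primitive $e$th root of unity is a root of $\Phi$ of multiplicity $\lfloor(n+1)/e\rfloor$. So the denominator divides $\Phi$, and $g_\lambda$ is a polynomial with
\begin{equation}\label{eq:g}
\Phi\mid g_\lambda,\qquad g_\lambda(0)=1,\qquad\deg g_\lambda<D.
\end{equation}
Summing over the partitions of $n$ with parts in $J$, define the polynomial
\begin{equation}\label{eq:G}
G(x,y)=\sum_\lambda\frac{(-1)^{\ell(\lambda)}}{z_\lambda}\,g_\lambda(y)\prod_iA(x^{\lambda_i},y^{\lambda_i}).
\end{equation}
Below, \emph{the oracle} answers the tight instances of Lemma~\ref{lem:oracle}.

\begin{lemma}[Isolating two edges]\label{lem:isolate}
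Any coefficient of $BCG$ can be computed in polynomial time with the oracle.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:edges} and~\eqref{eq:rules},
\[
H_k[\sigma_{\beta,\gamma}]=\sum_{b+c\le k}y^{\beta b+\gamma c}\,H_b[F_B]\,H_c[F_C]\,H_{k-b-c}[F_A].
\]
Let
\[
E(t)=\prod_{0\le b\le k,\ b\ne1}(t-y^b)=\sum_{\beta=0}^ke_\beta(y)\,t^\beta.
\]
For $0\le b\le k$, the sum $\sum_\beta e_\beta(y)y^{\beta b}=E(y^b)$ vanishes unless $b=1$, and $E(y)=(y-1)y^{k-1}\Phi(y)$. Consequently,
\[
\sum_{\beta,\gamma=0}^ke_\beta(y)\,e_\gamma(y)\,H_k[\sigma_{\beta,\gamma}]=E(y)^2F_BF_C\,H_n[F_A]=-y^{3k+n}BCG.
\]
The last step uses $E(y)^2F_BF_C=-y^{3k}\Phi^2BC$ and the identity $\Phi^2H_n[F_A]=y^nG$, which follows from~\eqref{eq:cycle}. The $e_\beta$ are explicit integer polynomials of degree $O(k^2)$. A coefficient of the left side is thus an explicit linear combination of polynomially many coefficients supplied by Lemma~\ref{lem:oracle}.
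\end{proof}

\begin{lemma}[Summing over a residue class]\label{lem:tile}
The coefficient of $y^{D\tau}$ in the remainder of $G(1,y)$ modulo $y^M-1$ can be computed in polynomial time with the oracle.
\end{lemma}
\begin{proof}
Put $N_1=N+1$ and $N_2=N-I+1$, so that $1\le N_2\le N_1$. Then $x^{-N}BC$ is the generating polynomial of the parallelogram
\[
\Pi=\{\xi(1,0)+\eta(-1,M):\ \xi,\eta\in\Z,\ 0\le\xi<N_1,\ 0\le\eta<N_2\}.
\]
The vectors $(1,0)$ and $(-1,M)$ form a basis of $\Z\times M\Z$. Every point of this lattice can therefore be written uniquely as $(\mu N_1-\nu N_2,\ \nu MN_2)-\pi$ with $\mu,\nu\in\Z$ and $\pi\in\Pi$. Hence
\begin{equation}\label{eq:tile}
\sum_{\mu,\nu\in\Z}\bigl[x^{\mu N_1-\nu N_2}\,y^{D\tau+\nu MN_2}\bigr]\bigl(x^{-N}BCG\bigr)=\sum_{i\in\Z}\ \sum_{j\equiv D\tau\ (\mathrm{mod}\ M)}[x^iy^j]\,G.
\end{equation}
Since $0\le D\tau<M$, the right side is the desired coefficient.

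It remains to bound the number of terms on the left. By Lemma~\ref{lem:edges}, the exponents of $A$ lie in $[0,N_1]\times[0,MN_2]$. By~\eqref{eq:g} and $D\le M$, those of $G$ lie in $[0,nN_1]\times[0,(n+1)MN_2]$. Those of $x^{-N}BCG$ then lie in $[-kN_1,kN_1]\times[0,kMN_2]$. So only terms with $0\le\nu\le k$ and $|\mu|\le2k$ can be nonzero, and Lemma~\ref{lem:isolate} computes each of them.
\end{proof}

\begin{theorem}[Hardness for three item types]\label{thm:hard}
For every fixed $d\ge3$, the problems $\Comp_d$ and $\Part_d$ are \#P-complete under polynomial-time Turing reductions, and \#W[1]-hard with parameter $k$ under parameterized Turing reductions. Both statements hold already for tight instances.
\end{theorem}
\begin{proof}
Further types can be given multiplicity zero, so let $d=3$. We show that the coefficient in Lemma~\ref{lem:tile} equals $(-1)^nZ$.

Let $S(y)=\sum_ly^{D\rho_l}$. Substituting $y^j$ for $y$ in~\eqref{eq:line} gives
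\[
A(1,y^j)\equiv\frac{I-K}{M}\,U(y^j)+S(y^j)\pmod{y^M-1}.
\]
For $j\le n$, the polynomial $g_\lambda$ is divisible by $1-y^j$, and $(1-y^j)U(y^j)=1-y^{jM}\equiv0$. Thus every term containing a factor $U$ vanishes from~\eqref{eq:G}, leaving
\[
G(1,y)\equiv\sum_\lambda\frac{(-1)^{\ell(\lambda)}}{z_\lambda}\,g_\lambda(y)\prod_iS(y^{\lambda_i})\pmod{y^M-1}.
\]
The right side has degree less than $D+Dn\max_l\rho_l\le M$, so it is the remainder. All exponents of $S$ are multiples of $D$. By~\eqref{eq:g}, only the constant term $1$ of $g_\lambda$ can contribute to $y^{D\tau}$, whose coefficient is therefore
\[
\sum_\lambda\frac{(-1)^{\ell(\lambda)}}{z_\lambda}\;\#\Bigl\{(l_1,\dots,l_{\ell(\lambda)}):\sum_i\lambda_i\rho_{l_i}=\tau\Bigr\}.
\]
A solution with a part $\lambda_i\ge2$ would express $\tau$ as a sum of $n$ of the $\rho_l$ with a repeated index, which is excluded. Only $\lambda=(1,\dots,1)$ remains. It has $z_\lambda=n!$ and $n!\,Z$ solutions, so the coefficient is $(-1)^nZ$.

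The reduction takes polynomial time, and all its queries are tight instances with $n+2$ bins. Lemma~\ref{lem:source} gives both hardness statements.
\end{proof}

\section{Tractable Cases}\label{sec:easy}

We now show that Theorem~\ref{thm:hard} cannot be extended to two item types, unless the corresponding complexity classes collapse or, for the \#P-hardness of $\Part_2$, by a reduction of a different kind. We then examine the other resources used by the reduction.

\subsection{Two Item Types}

With two types, the feasible contents of a bin again form a triangle, but two of its edges lie on the coordinate axes. These contribute only piecewise polynomial weights, so the continued fraction of the third edge governs the whole count. We allow several capacities, since this is needed for unlabelled bins.

\begin{proposition}[Few capacities]\label{prop:capacities}
Let $\bw\in\Z_{>0}^2$, and suppose that $s_1,\dots,s_k\in\N$ take $c$ distinct values. Any coefficient of $\prod_{j=1}^k\sigma_{\Delta(\bw,s_j)}$ can be computed in time $(k+1)^{O(c)}L^{O(1)}$, where $L$ is the total input length and the implied constants are absolute.
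\end{proposition}
\begin{proof}
We may assume $w_1\ge w_2$. After dividing by $\gcd(w_1,w_2)$ and rounding the capacities down, we may also assume that the weights are coprime.

\emph{Step 1: Prefixes of one line.} Let $\alpha_0=-w_1/w_2$ and $W_N=\sum_{i=1}^Nx^iy^{\lfloor\alpha_0i\rfloor}$. For a capacity $s$, put $I=\lfloor s/w_1\rfloor$, and choose $i_0\in\{1,\dots,w_2\}$ so that $j_0=(s+w_1i_0)/w_2$ is an integer. Then $(s-w_1i)/w_2=j_0+\alpha_0(i+i_0)$, and summing by columns gives
\[
(1-y)\,\sigma_{\Delta(\bw,s)}=\frac{1-x^{I+1}}{1-x}-x^{-i_0}y^{j_0+1}\bigl(W_{i_0+I}-W_{i_0-1}\bigr).
\]
Let $\cN$ be the set of at most $2c$ subscripts that occur here. For a multiset $\nu$ of subscripts, write $W_\nu=\prod_{N\in\nu}W_N$. By the multinomial theorem, it suffices to compute $(k+1)^{O(c)}$ quantities of the form
\begin{equation}\label{eq:goal}
[x^Xy^Y]\frac{W_\nu}{(1-x)^r(1-y)^k}=\sum_{i,j}f_r(X-i)\,f_k(Y-j)\,[x^iy^j]W_\nu,
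\end{equation}
where $\nu$ has at most $k$ elements, all from $\cN$, and $0\le r\le k$. Here $f_r(u)=[x^u](1-x)^{-r}$. This function vanishes for $u<0$ and agrees with a polynomial of degree less than $k$ for $u>0$. Fix $X$, $Y$, and $r$.

\emph{Step 2: Splitting prefixes.} Let $N^*=\max\cN$ and $\alpha=\alpha_0+1/(2w_2N^*)$. Then $|\alpha|\ge1/2$, and for $1\le i\le N^*$ we have $\lfloor\alpha i\rfloor=\lfloor\alpha_0i\rfloor$ and $\alpha i\notin\Z$. Let $p_l/q_l$ be the convergents of $\alpha$, with $q_0=1$ and $(q_{-1},p_{-1})=(0,1)$. Put $\bv_l=(q_l,p_l)$ and $\varepsilon_l=|\alpha q_l-p_l|$. The denominator of $\alpha$ exceeds $N^*$, so there is a first index $h$ with $q_h>N^*$, and $h=O(L)$. We use the following standard facts~\cite{khinchin}. Consecutive $\bv_l$ are linearly independent, $q_{l+2}\ge2q_l$, $\varepsilon_l\le1/q_{l+1}$, and $\alpha i$ has distance at least $\varepsilon_l$ from $\Z$ whenever $1\le i<q_{l+1}$.

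Let $0\le l<h$ and $N\le\min(q_{l+1},N^*)$. If $i\ge1$ and $i+q_l\le N$, then $\alpha(i+q_l)-p_l=\alpha i\pm\varepsilon_l$ lies in $[\lfloor\alpha i\rfloor,\lfloor\alpha i\rfloor+1]$ and is not an integer. Hence $\lfloor\alpha(i+q_l)\rfloor=\lfloor\alpha i\rfloor+p_l$. With $z=x^{q_l}y^{p_l}$ and $b=\lfloor N/q_l\rfloor$, this yields
\begin{equation}\label{eq:split}
W_N=\frac{1-z^b}{1-z}\,W_{q_l}+z^b\,W_{N\bmod q_l}.
\end{equation}
Define $\cN_h=\cN$ and $\cN_l=\{q_l\}\cup\{N\bmod q_l:N\in\cN_{l+1}\}$ for $0\le l<h$. The elements of $\cN_l$ are at most $\min(q_l,N^*)$. Since $(q_{l+2}\bmod q_{l+1})\bmod q_l=0$, we have $|\cN_l|\le2c+3$.

For a multiset $\nu$ of at most $k$ elements of $\cN_l$, we can compute in polynomial time all \emph{moments} $\sum_{i,j}i^ej^{e'}[x^iy^j]W_\nu$ with $e,e'<k$. To do so, substitute $x=\exp(\xi)$ and $y=\exp(\eta)$, truncate at degree $k$ in each variable, and apply~\eqref{eq:split} upwards from $W_0=0$ and $W_1=xy^{\lfloor\alpha\rfloor}$. The geometric sums are evaluated by the formulas for sums of powers.

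\emph{Step 3: Critical offsets.} An \emph{offset of level $l$} is a vector $\bo=\sum_{j=l}^{h-1}b_j\bv_j$ with integers $0\le b_j\le kq_{j+1}/q_j$. For such an offset and a multiset $\nu$ of at most $k$ elements of $\cN_l$, let
\[
V(l,\bo,\nu)=\sum_{i,j}f_r(X-o_1-i)\,f_k(Y-o_2-j)\,[x^iy^j]W_\nu.
\]
The quantity~\eqref{eq:goal} is $V(h,\mathbf0,\nu)$. Every exponent $(i,j)$ of $W_\nu$ has $|i|\le kq_l$ and $|j|\le k(|\alpha|q_l+1)\le3k|\alpha|q_l$. Call $\bo$ \emph{critical} if
\[
|X-o_1|\le kq_l\qquad\text{or}\qquad|Y-o_2|\le3k|\alpha|q_l.
\]
For a noncritical offset, the arguments of $f_r$ and $f_k$ each keep one strict sign over all exponents of $W_\nu$. If either sign is negative, then $V(l,\bo,\nu)=0$. If both are positive, then $V(l,\bo,\nu)$ is given by a polynomial in $\bo$ of degree less than $2k$, which is computable from the moments.

We claim that each level $l<h$ has $O(k^2)$ critical offsets. Every offset of level $l$ satisfies
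\[
|\alpha o_1-o_2|\le\sum_{j=l}^{h-1}\frac{kq_{j+1}}{q_j}\,\varepsilon_j\le k\sum_{j=l}^{h-1}\frac1{q_j}\le\frac{4k}{q_l}.
\]
As $|\alpha|\ge1/2$, a critical offset therefore has $o_1$ within $11kq_l$ of either $X$ or $Y/\alpha$. Two offsets in the same one of these groups differ by a vector $(\delta_1,\delta_2)$ with $|\delta_1|\le22kq_l$ and $|\alpha\delta_1-\delta_2|\le8k/q_l$. For $j\in\{l-1,l\}$, it follows that
\[
|\delta_1p_j-\delta_2q_j|\le q_j|\alpha\delta_1-\delta_2|+|\delta_1|\,\varepsilon_j\le30k.
\]
The two integers $\delta_1p_j-\delta_2q_j$ determine $(\delta_1,\delta_2)$, which proves the claim.

\emph{Step 4: The recurrence.} Let $\nu$ be a multiset of level $l+1$. Apply~\eqref{eq:split} to its factors and expand by the multinomial theorem. This gives $W_\nu=\sum_{\nu'}\Gamma_{\nu'}(z)W_{\nu'}$, where $\nu'$ ranges over multisets of level $l$. Each $\Gamma_{\nu'}$ is a polynomial of degree at most $kq_{l+1}/q_l$, presented as an integer combination of $(k+1)^{O(c)}$ terms $z^e(1-z)^{-t}$ with $t\le k$. Thus
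\begin{equation}\label{eq:rec}
V(l+1,\bo,\nu)=\sum_{\nu'}\ \sum_{0\le b\le kq_{l+1}/q_l}\bigl([z^b]\Gamma_{\nu'}\bigr)\,V(l,\bo+b\bv_l,\nu'),
\end{equation}
and $[z^b]\Gamma_{\nu'}$ is the corresponding combination of the values $f_t(b-e)$.

The integers $b$ for which $\bo+b\bv_l$ is critical form at most two explicit intervals and number $O(k^2)$. We evaluate their terms recursively and store the results. The remaining terms vanish outside one explicit interval, on which $V(l,\bo+b\bv_l,\nu')$ is a known polynomial in $b$. Each $f_t(b-e)$ is zero for $b<e$ and polynomial for $b>e$. These terms are therefore summed by the formulas for sums of powers, with $b=e$ treated separately. At level $0$, the product $W_\nu$ is zero or a monomial, and $V$ is evaluated directly.

There are $O(L)$ levels, each with $O(k^2)$ critical offsets and $(k+1)^{O(c)}$ multisets. All numbers have bit length polynomial in $L$. This proves the time bound.
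\end{proof}

\begin{theorem}[Algorithms for two item types]\label{thm:two}
For $d\le2$, the problem $\Comp_d$ is solvable in polynomial time, and $\Part_d$ is solvable in time $f(k)L^{O(1)}$ for a computable function $f$.
\end{theorem}
\begin{proof}
It suffices to consider $d=2$. The first statement is Proposition~\ref{prop:capacities} with $c=1$. For the second, by~\eqref{eq:cycle} we need to count, for each partition $\lambda$ of $k$, the tuples $(\bu_i)$ from $\Delta(\bw,s)$ with $\sum_i\lambda_i\bu_i=\bmm$. Write $\bu_i=(k!/\lambda_i)\bu_i'+\mathbf r_i$ with $\mathbf r_i\in\{0,\dots,k!/\lambda_i-1\}^2$. For each of the at most $(k!)^{2k}$ choices of remainders, the conditions on the $\bu_i'\in\N^2$ are
\[
\sum_i\bu_i'=\frac{\bmm-\sum_i\lambda_i\mathbf r_i}{k!},\qquad\bw\cdot\bu_i'\le\Bigl\lfloor\frac{\lambda_i(s-\bw\cdot\mathbf r_i)}{k!}\Bigr\rfloor.
\]
There are no solutions if this target is outside $\N^2$ or a capacity is negative. Otherwise Proposition~\ref{prop:capacities} applies with $c\le k$.
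\end{proof}

\subsection{Few Bins or Small Numbers}

Three published results cover the remaining regimes. In fixed dimension, the lattice points of a rational polytope can be counted in polynomial time~\cite{barvinok}. The sum of a polynomial over these points can be computed in time polynomial in the input length and the degree~\cite{dhkw}. Finally, the generating function of the lattice points of a rational polytope is the sum of the rational generating functions of its vertex tangent cones~\cite{brion}.

\begin{proposition}[Polynomial regimes]\label{prop:regimes}
Fix $d$. Both $\Comp_d$ and $\Part_d$ are solvable in polynomial time if \textup{(i)} $k$ is fixed or \textup{(ii)} $\bmm$ is given in unary. Moreover, \textup{(iii)} $\Comp_d$ is solvable in polynomial time if $\bw$ is given in unary.
\end{proposition}
\begin{proof}
Let $\sigma=\sigma_{\Delta(\bw,s)}$. For (i), the coefficient of $\bx^{\bmm}$ in each product in~\eqref{eq:cycle} counts the lattice points of a polytope of dimension at most $dk$. For (ii), differentiating~\eqref{eq:defH} gives $kH_k[\sigma]=\sum_{j\in J,\,j\le k}\sigma(\bx^j)H_{k-j}[\sigma]$, and only the polynomially many exponents $\bu\le\bmm$ need to be kept.

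For (iii), the case $s=0$ is trivial. Otherwise the simplex defining $\Delta(\bw,s)$ has $d+1$ tangent cones, each generated by $d$ of the vectors $\pm\mathbf e_r$ and $w_r\mathbf e_{r'}-w_{r'}\mathbf e_r$. The generating function of a cone has denominator $\prod_{\bg}(1-\bx^{\bg})$, taken over its generators. Its numerator lists the lattice points of a parallelepiped contained in a box of side $O(d\max_rw_r)$. Using $(1-\bx^{-\bg})^{-1}=-\bx^{\bg}(1-\bx^{\bg})^{-1}$, we place all generators in one open half-space, so that all terms have a common series expansion.

By the multinomial theorem, $\sigma^k$ is then a sum of $O(k^d)$ fractions. Each numerator is supported in a box of polynomial side length, and each denominator is $\prod_{\bg}(1-\bx^{\bg})^{n_{\bg}}$ with at most $d^2$ distinct vectors $\bg$ and $1\le n_{\bg}\le k$. The coefficient of $\bx^{\bu}$ in the reciprocal of this denominator is the sum of the polynomial $\prod_{\bg}\binom{t_{\bg}+n_{\bg}-1}{n_{\bg}-1}$ over the lattice points of $\{\mathbf t\ge0:\sum_{\bg}t_{\bg}\bg=\bu\}$. This is a polytope of dimension at most $d^2$, so the sum is computable in polynomial time.
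\end{proof}

\section{Related Work}\label{sec:related}

\subsection{Lifted Combinatorial Counting}

CoLa~\cite{totis} and Cofola~\cite{cofola} count combinatorial configurations by reasoning about multiplicities and exchangeable groups. Wang et al.\ bound the size of their representation in the fixed-support regime and note that this does not bound the cost of symbolic arithmetic. Theorem~\ref{thm:hard} concerns the counting problem itself and so applies to every solver for the language. It does not conflict with their bounds, which fix the number of parts and are stated in terms of polynomial degrees.

\subsection{High-Multiplicity Packing and Lattice-Point Counting}

The existence of a packing is decidable in polynomial time for two item types~\cite{mss} and for every fixed number of types~\cite{gr}. Koana and Kumabe recently showed that it is fixed-parameter tractable in the number of types~\cite{kk}. Our results show that exact counting departs from this pattern at three types. Hardness with two or three item types is known for welfare maximization~\cite{ne}, where the input lists the agents with their individual values.

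The closest counting lower bound we know is that of Dyer, Kannan, and Mount~\cite{dkm} for two-row contingency tables with binary margins. In our terms, their problem has two item types of unit weight and $k$ individually specified capacities. Proposition~\ref{prop:capacities} shows that its hardness disappears when the number of distinct capacities is bounded, even for arbitrary weights. Barvinok's algorithm~\cite{barvinok} covers a fixed number of bins. We know of no earlier classification for a fixed number of types and a growing number of identical bins.

\subsection{Continued Fractions in Complexity}

Nguyen and Pak~\cite{np} proved hardness for Presburger sentences described by a bounded number of integers. They encode arithmetic progressions in the convergents of a continued fraction, taken modulo a large integer. Lemma~\ref{lem:line} borrows their idea of controlling convergents modulo $M$. Their construction accesses the convergents through quantifier alternation, which a packing problem does not provide. Here the list is stored in the intercept of the line and recovered by cancellation between counts. Lemma~\ref{lem:isolate} is a form of Valiant's interpolation method~\cite{valiant}, and identity~\eqref{eq:split} is the classical Ostrowski decomposition of prefixes of characteristic words~\cite{as}.

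\section{Conclusion}\label{sec:conclusion}

We located the point at which a Cofola program with one grouping and one weighted part-wise constraint stops being countable in time polynomial in the number of parts and the bit length of its constants. For compositions, two entities are tractable and three are \#P-complete. For both compositions and partitions, the same threshold separates fixed-parameter tractability in the number of parts from \#W[1]-hardness.

The lower bound relies on large numbers and on exact cancellation between several queries. It says nothing against pseudo-polynomial algorithms or approximate counting, and we have not proved hardness with a single query. It also remains open whether $\Part_2$ is solvable in polynomial time, since our algorithm for it enumerates cycle types.

\end{document}
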